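# Almost Linearly Many Queries Verify the Topology and Behavior of a Networked Dynamical System with Symmetric Local Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenkrantz et al. (2022) showed that $O(n^2)$ successor queries suffice to learn an $n$-node synchronous Boolean dynamical system with symmetric local functions, and that a batch learner needs $\Omega(n\log n)$ queries. We study how far these bounds can be improved when the user has a candidate model and must decide whether it is correct. The hidden system is promised to have symmetric local functions, and its graph is arbitrary. We prove that every symmetric candidate can be verified without error by one batch of $n\cdot 2^{O(\sqrt{\log n})}$ queries. This is an existence result, and it uses Behrend-type spheres to make one query test many nodes. For threshold candidates, $O(n\log n)$ queries suffice and can be found in polynomial time. With bounded error, $O(n\log n)$ random queries suffice for all symmetric candidates. The last two bounds are optimal: we construct a threshold system whose verification needs $\Omega(n\log n)$ queries, even with adaptivity and randomization. For weighted threshold functions, $\Omega(n^2)$ queries can be necessary.

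## 1. Introduction

Networked dynamical systems are used to model the spread of diseases, opinions and behaviors. In a **synchronous dynamical system** (SyDS), every node of a graph holds a bit, and all nodes simultaneously replace their bits by local functions of their neighborhoods. Rosenkrantz et al. (2022) studied how to infer both the graph and the functions by submitting configurations and observing their successors. For symmetric local functions, they gave a batch algorithm with $O(n^2)$ queries and an adaptive algorithm with $O(n+m\log n)$ queries, where $n$ and $m$ count nodes and edges. They also proved a batch lower bound of $\Omega(n\log n)$, and asked whether additional information about the network reduces the number of queries.

We consider information that is complete but untrusted. The user has a **candidate** system, perhaps fitted to observations or learned at an earlier date, and wants to know whether it is exactly right. This is the teaching problem of Goldman & Kearns (1995) for SyDSs. A single wrong edge must be detected, although it may affect very few configurations.

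One local function can already require $n$ queries: to verify the OR of all nodes, every singleton must be tried. Treating the nodes separately therefore gives a quadratic bound. Sharing queries is difficult because a query is informative at a node only when the number of active neighbors is near a value where the function changes. Different nodes have unrelated neighborhoods and unrelated such values. We show that all $n$ functions can nevertheless be verified at almost the worst-case cost of one.

### 1.1. Contributions

In the upper bounds below, both systems have symmetric local functions. Their graphs are arbitrary and may be directed or undirected.

**(1) Almost linear verification of symmetric-SyDSs:** Every candidate has a batch of $n\cdot2^{O(\sqrt{\log n})}=n^{1+o(1)}$ queries whose responses reveal exactly which of its local functions are wrong (Theorem 4.2). This is our main result. We do not claim that the batch can be found in polynomial time.

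**(2) Optimal verification of threshold-SyDSs:** If the candidate's function tables change value $\rho$ times in total, then $O(n\log n+\rho)$ queries suffice, and they can be constructed in polynomial time (Theorem 4.1). For threshold functions this is $O(n\log n)$.

**(3) An optimal randomized algorithm:** A random batch of $O(n\log n)$ queries, chosen without looking at the candidate, separates any two inequivalent symmetric-SyDSs with probability at least $1/2$ (Theorem 5.1).

**(4) Lower bounds:** A complete graph with suitably distributed non-constant thresholds requires $\Omega(n\log n)$ queries, even for adaptive randomized verification (Theorem 6.1). If weighted thresholds are allowed, $\Omega(n^2)$ queries can be needed (Theorem 6.2).

Thus the $n\log n$ bound of Rosenkrantz et al. is the true order of the cost of verifying threshold systems, and it has the correct exponent for all symmetric systems. Our upper bounds concern verification. They make no claim about learning without a candidate.

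### 1.2. Related Work

Any learner can serve as a verifier. The best published deterministic bound that we know for our problem is the resulting $O(\min\{n^2,\,n+m\log n\})$ of Rosenkrantz et al. (2022). We use their anchor nodes, and our first lower bound adapts their harmonic-sum argument. Adiga et al. (2018) infer local functions on a known graph. Qiu et al. (2024) and Chistikov et al. (2026) study PAC learning when the graph is unknown.

Teaching sets and checking tests for a single Boolean function have been studied by, among others, Goldman & Kearns (1995), Anthony et al. (1995) and Chistikov (2012). Hegedüs & Indyk (1997) and Abasi et al. (2014) learn a single threshold function with small weights. Reyzin & Srivastava (2007) compare graph learning with graph verification under other oracles.

Our main construction borrows the use of lattice points on spheres from Behrend (1946). Ruzsa & Szemerédi (1978) used Behrend's sets to obtain large induced matchings. Alon et al. (2012) gave a geometric construction of such matchings in nearly complete graphs and applied them to sharing a communication channel. Our matchings need to be induced only with respect to an order, as in Behnezhad & Ghafari (2024). Lemma A.1 is a random-subset form of the Sauer–Shelah lemma (Sauer, 1972), proved by an induction in the style of Talagrand (1995). The doubling step in Section 3 is familiar from testing whether all coins have equal weight (see Alon & Vu, 1997).

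## 2. Preliminaries

### 2.1. Synchronous Dynamical Systems

Let $V$ be a set of $n\ge2$ nodes. We identify a **configuration** with the set $X\subseteq V$ of nodes in state 1.

A **symmetric rule** consists of a set $S\subseteq V$, of size $s$, and a table $T:\{0,\dots,s\}\to\{0,1\}$. It assigns to $X$ the **score** $w(X)=|X\cap S|$ and computes $f(X)=T(w(X))$. It is a **threshold rule** if, for some $\tau$, the value is 1 exactly when the score is at least $\tau$.

A **symmetric-SyDS** is a simple graph on $V$ together with a symmetric rule $(S_v,T_v)$ at each node $v$. Here $S_v$ consists of $v$ and its neighbors, or its in-neighbors if the graph is directed. We write $w_v$ and $f_v$ for the score and function at $v$. The **successor** of $X$ is $\{v:f_v(X)=1\}$. A **threshold-SyDS** has only threshold rules.

Two systems are **equivalent** if they have the same successor map. A non-constant symmetric rule depends on every node of $S$ and on no other node. Equivalent systems therefore have the same neighborhood and table at every node whose function is non-constant.

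### 2.2. Query Model

A query submits a configuration and receives its successor in the hidden system. Queries are all chosen in advance in the **batch** mode, and may depend on earlier responses in the **adaptive** mode. A **verifier** is given a candidate and decides whether the hidden system is equivalent to it.

A query set $\mathbf Q$ **certifies** $f$ if every symmetric rule that agrees with $f$ on $\mathbf Q$ computes $f$. A **certificate** for a SyDS is a query set that certifies all of its local functions. When a certificate is submitted, the responses differ from the candidate's predictions at exactly those nodes where the candidate's function is wrong.

### 2.3. Notation and Terminology

Logarithms are to base 2, and $L=\lceil\log(n+1)\rceil$. We write $X+y$ and $X-y$ for adding and removing one node, and $\triangle$ for symmetric difference.

A **flip** of $T$ is an integer $t\in\{1,\dots,s\}$ with $T(t)\ne T(t-1)$. List the flips as $t_1<\dots<t_R$, and put $t_0=0$ and $t_{R+1}=s+1$. The table is constant on each **run** $I_i=\{t_i,\dots,t_{i+1}-1\}$. The **depth** of the flip $t_i$ is $t_i-t_{i-1}$, the length of the run below it.

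**Example:** The table $(0,0,0,1,0,0,1)$ has flips $3,4,6$, with depths $3,1,2$. If a query should have score 3, then losing one, two or three active neighbors changes the response. □

When certifying $f$, a **rival** is any symmetric rule $(S',T')$ that agrees with $f$ on the queries under discussion. Its data are written $f',w',t'_i,I'_i$. A node of $S$ is **confirmed** once it has been shown to lie in $S'$ for every rival.

**A note about complementation.** The function $\bar f(X)=f(V\setminus X)$ is symmetric on the same set $S$, with flips $s+1-t_i$. If $\mathbf Q$ certifies $\bar f$, then the complements of its queries certify $f$. We close every certificate under complementation, which at most doubles its size. We may therefore replace any individual local function $f$ by $\bar f$.

## 3. Chains and Their Role in Verification

The **chain** of an ordering of $V$ is the set of its $n+1$ prefixes. A chain matches the runs of a function with those of a rival.

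**Observation 3.1.** *Suppose $f$ and $f'$ agree on a chain.*

*(a) Their tables have the same number of runs and the same value on corresponding runs. For $X$ on the chain, $w(X)\in I_i$ iff $w'(X)\in I'_i$.*

*(b) If $P$ is the first set on the chain with $w(P)=t_i$, where $1\le i\le R$, then $w'(P)=t'_i$. The last node of $P$, called its **anchor**, lies in $S\cap S'$.*

*(c) If either function is constant, or if $S=S'$, then $f=f'$.*

**Proof:** Along the chain, each score rises from 0 to its maximum in steps of 0 or 1. The function changes value for the $i$th time exactly when its score reaches its $i$th flip. All three statements follow. ■

**Lemma 3.2.** *One can construct in polynomial time a set $\mathbf D$ of $O(n\log n)$ queries that contains, for every $y\in V$, the chain of an ordering that starts with $y$.*

**Proof:** For one node, take both subsets. Otherwise split $V$ into two ordered halves $A$ and $B$, and take the sets constructed recursively for each half. Add the unions of $A$ with the prefixes of $B$, and the unions of $B$ with the prefixes of $A$. Every chain of either half now extends to a chain of $V$. Each level of the recursion adds $O(n)$ sets. ■

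**Lemma 3.3.** *Let $f$ be non-constant, and suppose the queries include $\mathbf D$.*

*(a) If one of $S,S'$ contains the other and $t'_i=t_i$ for some $1\le i\le R$, then $f'=f$.*

*(b) If all of $S$ is confirmed, then one more query certifies $f$.*

**Proof:** (a) Suppose $y\in S\triangle S'$. On a chain starting with $y$, let $P$ be the first set of score $t_i$. Since $y\in P$ and the sets $S,S'$ are nested, $w(P)\ne w'(P)$. But $w'(P)=t'_i=t_i$. Hence $S=S'$, and Observation 3.1(c) applies.

(b) Let $P$ be the first set of score $t_1$ on some chain in $\mathbf D$. Then $t'_1=w'(P)\ge t_1$. Query $P\cap S$. Since $f'(P\cap S)\ne f'(\emptyset)$, we have $t'_1\le t_1$. Now use (a). ■

The next two lemmas use **doubling**. Suppose $M_1,M_2\subseteq S$ have size $k$, and one node in each is confirmed. Suppose also that any $h$ confirmed nodes in either set allow one query to confirm any $h$ further nodes in the other. Each pair of queries then doubles the number of confirmed nodes, so $2\lceil\log k\rceil$ queries confirm both sets. These queries depend only on $f$ and can be placed in one batch.

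**Lemma 3.4.** *Let $t_i\le(s+1)/2$ be a flip of depth $k$. Suppose the queries include the chains of an ordering and of its reverse.*

*(a) A further $2\lceil\log k\rceil$ queries force $t'_i$ to have depth at least $k$.*

*(b) After these, $2\lceil s/k\rceil$ more queries confirm all of $S$.*

**Proof:** Let $P_1,P_2$ be the first sets of score $t_i$ on the two chains. For $a\in\{1,2\}$, let $M_a$ consist of the last $k$ nodes of $S$ in $P_a$. The prefix ending just before the first node of $M_a$ has score $t_{i-1}$, so its rival score is at least $t'_{i-1}$. Since $w'(P_a)=t'_i$,
$$t'_i-t'_{i-1}\ \ge\ |M_a\cap S'|. \tag{1}$$

Let $K\subseteq M_a$ be confirmed, and let $A\subseteq S\setminus P_a$ have size $|K|$. The query $(P_a\setminus K)\cup A$ has score $t_i$ and rival score $t'_i-|A\setminus S'|$. If $A\not\subseteq S'$, then (1) places the rival score in $I'_{i-1}$, and the rival gives the wrong answer. So this query confirms $A$.

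The anchors of $P_1$ and $P_2$ are confirmed. Since $2t_i\le s+1$, the set $P_1\cap P_2\cap S$ is empty or consists of a common anchor. Doubling therefore confirms $M_1$ and $M_2$, and (1) gives (a). Every remaining node of $S$ lies outside $P_1$ or outside $P_2$. Confirming these nodes $k$ at a time gives (b). ■

Call a flip $t$ **inner** if $s/4<t<3s/4+1$. This property is preserved by complementation.

**Lemma 3.5.** *Suppose $T$ has no inner flip and has a flip that is at most $s/4$. Let $V_1,V_2,V_3$ partition $V$, with $|S\cap V_a|\ge s/4$ for each $a$. Fix an ordering of each part. If the queries include $\mathbf D$ and the chains of the six concatenations of these orderings, then $O(\log n)$ more queries certify $f$.*

**Proof:** Let $t_i$ be the largest flip that is at most $s/4$. Then $I_i$ contains every integer in $[t_i,3s/4]$. For $a\ne b$, the set $V_a\cup V_b$ lies on a queried chain and has its score in this interval. Hence $w'(V_a\cup V_b)\in I'_i$. It follows that
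$$\text{every query }Y\subseteq V_a\cup V_b\text{ with }w(Y)=t_i-1\text{ has }w'(Y)\le t'_i-1, \tag{2}$$
since otherwise $w'(Y)\in I'_i$ and $f'(Y)\ne f(Y)$.

Let $P_a$ be the shortest prefix of $V_a$ with score $t_i$, and obtain $P_a^-$ by removing its anchor. Then $w(P_a^-)=t_i-1$ and $w'(P_a^-)=t'_i-1$. Applying (2) to the query $P_a^-\cup(V_b\setminus S)$ gives $S'\cap V_b\subseteq S$. Three such queries show that $S'\subseteq S$.

Next let $A\subseteq P_1^-\cap S$, and let $K\subseteq P_2\cap S$ be confirmed, with $|A|=|K|$. The query $(P_1^-\setminus A)\cup K$ has score $t_i-1$ and rival score $t'_i-1+|A\setminus S'|$. By (2), it confirms $A$. The same holds with the two parts exchanged. Doubling from the anchors confirms $P_1\cap S$. Thus $t'_i=w'(P_1)=t_i$, and Lemma 3.3(a) applies. ■

## 4. Deterministic Verification

The constructions in this section treat the $n$ rules as unrelated, so they apply to both directed and undirected graphs.

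### 4.1. Threshold-SyDSs and Systems with Few Flips

**Theorem 4.1.** *Let the tables of a symmetric-SyDS have $\rho$ flips in total. A certificate of size $O(n\log n+\rho)$ can be constructed in polynomial time. In particular, every threshold-SyDS has a certificate of size $O(n\log n)$.*

**Proof:** Partition $V$ into three parts uniformly at random. If $s\ge200\log n$, Hoeffding's inequality shows that a given part has fewer than $s/4$ nodes of $S$ with probability at most $e^{-s/72}\le n^{-4}$. So one partition satisfies the size condition of Lemma 3.5 for all such rules. The method of conditional expectations finds it in polynomial time.

Let $\mathbf Q_0$ consist of $\mathbf D$, the six chains for this partition, and the chains of one ordering and its reverse. Then $|\mathbf Q_0|=O(n\log n)$. Constant functions are already certified. Every other local function falls into one of three cases.

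*Case 1: $s<200\log n$.* For each $y\in S$, query $Y$ and $Y+y$, where $Y\subseteq S-y$ has size $t_1-1$. The answers differ, so $y$ is confirmed. Apply Lemma 3.3(b).

*Case 2: $s\ge200\log n$ and there is no inner flip.* After complementation if necessary, some flip is at most $s/4$. Apply Lemma 3.5.

*Case 3: $s\ge200\log n$ and there is an inner flip.* After complementation if necessary, some flip $t$ lies in $(s/4,(s+1)/2]$. The depths of the flips up to $t$ sum to $t$, so one of them has depth at least $s/(4R)$. Apply Lemma 3.4 to that flip, and then Lemma 3.3(b).

Cases 1 and 2 add $O(\log n)$ queries per function, and Case 3 adds $O(\log n+R)$. ■

### 4.2. Arbitrary Symmetric-SyDSs

The total number of flips can be quadratic. We now remove the dependence on it.

**Theorem 4.2.** *Every symmetric-SyDS on $n$ nodes has a certificate of size $n\cdot2^{O(\sqrt{\log n})}$.*

To see the plan, suppose that each table equals 1 on one residue class modulo $\ell$. A query at a flip detects a loss of up to about $\ell$ in the score, so it can test a block of about $\ell$ possible neighbors. There are about $n^2/\ell$ pairs of a node and a block. We therefore want each query to test almost $n/\ell$ pairs.

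This raises two difficulties. First, all the tested nodes must stay exactly at flips while we write test patterns into the blocks. Lemma 4.3 provides this freedom. Second, an error in the block meant for one node may be cancelled by an error in a block meant for another. We prevent this by ordering the tests so that no cancellation is possible at a rival's first error.

**Reduction to one depth.** We may assume that $n$ is large. Include $\mathbf Q_0$ and the queries for Cases 1 and 2 above. Consider a function in Case 3, complemented as in that case. Its flips in $(s/8,(s+1)/2]$ have total depth at least $s/8$. There are $L$ powers of two that are at most $n$. For one of them, say $\ell$, the set $G$ of these flips with depth in $[\ell,2\ell)$ satisfies
$$|G|\ \ge\ \frac{s}{16\,\ell L}. \tag{3}$$
We treat each value of $\ell$ separately, at the cost of a factor $L$. Fix $\ell$, let $W$ be the set of nodes assigned this value, and let $G_v$ be the set $G$ for $v\in W$.

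**Labels.** Put
$$d=\lceil\sqrt L\,\rceil,\qquad C=\big\lceil\lceil n/\ell\rceil^{1/d}\big\rceil,\qquad \Gamma=\{1,\dots,C\}^d.$$
Then $C\le2^d$ and $n/\ell\le|\Gamma|\le2^{d+1}n/\ell$. Fix a map $\beta:V\to\Gamma$ that takes each value at most $\ell$ times. Its fibers are the blocks.

The **type** of a pair $(a,b)\in\Gamma^2$ is $(a+b,\|a-b\|^2)$, using the Euclidean norm. There are at most $(2C)^d\cdot dC^2\le d\,8^d|\Gamma|$ types. Two pairs $(a,b)$ and $(a',b')$ of the same type are diameters of one sphere, so the parallelogram law gives
$$\|a-b'\|^2=\|a-b\|^2-\|a-a'\|^2. \tag{4}$$

The following lemma, proved in Section A of the supplement, collects the random choices that we need.

**Lemma 4.3.** *For sufficiently large $n$, there exist*

- *a list of $O(\ell L^3)$ configurations $X$, called **bases**, which lie on $O(L)$ chains;*
- *sets $H_X\subseteq W$ and $E_X\subseteq V$ for each base;*
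- *sets $V=U_0\supseteq U_1\supseteq\dots\supseteq U_J=\emptyset$, with $J=O(L)$ and differences $Z_j=U_j\setminus U_{j+1}$;*
- *a map $\alpha:W\to\Gamma$;*

*with the following properties.*

*(i) We have $\sum_X|H_X|=O(nL)$, and $w_v(X)\in G_v$ whenever $v\in H_X$.*

*(ii) For all $v\in W$ and $y\in V$, some base $X$ satisfies $v\in H_X$ and $y\in S_v\triangle X$.*

*(iii) Each base satisfies $|E_X|=O((|H_X|+1)L^2)$. For every $j<J$ and every $B\subseteq Z_j\setminus E_X$, there is a configuration $Y$ with*
$$Y\cap(Z_j\setminus E_X)=B,\qquad Y\setminus U_j=X\setminus U_j,\qquad w_v(Y)=w_v(X)\ \text{ for all }v\in H_X.$$

*(iv) Each $H_X$ can be partitioned into $O(|H_X|/|\Gamma|+L)$ **groups**, on each of which $\alpha$ is injective.*

Property (iii) says that any pattern can be written on $Z_j$, outside a small exceptional set, without changing the score of any node in $H_X$. The compensating changes occur only in $U_{j+1}\cup E_X$.

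**Proof of Theorem 4.2:** We use three sets of queries.

*Step 1: Fixing the rival's score at each base.* Query the chains that contain the bases. For each base $X$ and each $v\in H_X$, write $w_v(X)=t_i$. Add the queries of Lemma 3.4(a) for this flip, and add $X-y$ for one $y\in X\cap S_v$.

Let $f'$ be a rival of $f_v$. Observation 3.1 gives $w'(X)\in I'_i$. Since $f'(X-y)\ne f'(X)$, the score $w'(X)$ is a flip, so it equals $t'_i$. Consequently,
$$w'(X)\text{ is a flip of }T'\text{ of depth at least }\ell. \tag{5}$$
This step uses $O(nL^2)$ queries.

*Step 2: Testing exceptional nodes individually.* For each base $X$, choose a family $\mathbf Y_X$ of $O(L^2)$ subsets of $X$ such that each $v\in H_X$ has some $Y_v\in\mathbf Y_X$ with $w_v(Y_v)=w_v(X)-1$.

Such a family exists by the usual isolation argument. For each $q\in\{1,1/2,\dots,2^{-L}\}$, perform $6L$ independent trials that delete every node of $X$ with probability $q$. If $t=w_v(X)$ and $1/(2t)<q\le1/t$, a trial succeeds for $v$ with probability $tq(1-q)^{t-1}\ge1/(2e)$. All trials fail for $v$ with probability less than $1/n$, so some outcome serves every $v$.

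Make the following queries:

- $X-z$ for every $z\in E_X\cap X$;
- every $Y\in\mathbf Y_X$, together with $Y+z$ for every $z\in E_X\setminus X$;
- $Y_v+y_v$ for every $v\in H_X$, where $y_v$ is the unique node of $S_v$ in $X\setminus Y_v$.

Let $v\in H_X$, and let $f'$ be a rival of $f_v$. By (5), removing $z\in X$ from $X$ changes $f'$ iff $z\in S'$. It changes $f_v$ iff $z\in S_v$. Next, $f'(Y_v+y_v)\ne f'(Y_v)$, so $w'(Y_v)+1$ is a flip. Hence adding $z\notin X$ to $Y_v$ changes $f'$ iff $z\in S'$, and it changes $f_v$ iff $z\in S_v$. We conclude that
$$(S_v\triangle S')\cap E_X=\emptyset. \tag{6}$$
This step uses $\sum_XO((|H_X|+1)L^4)=O(nL^7)$ queries.

*Step 3: Testing many blocks at once.* We make one query for each base $X$, each group $\Lambda$ of $H_X$, each $j<J$, and each type. Say that $u\in\Lambda$ **claims** $z\in Z_j\setminus E_X$ if $(\alpha(u),\beta(z))$ has the given type. At most one $u$ claims $z$, because $\alpha$ is injective on $\Lambda$. Each $u$ claims at most $\ell$ nodes, because they all have the same value of $\beta$.

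Define $B\subseteq Z_j\setminus E_X$ as follows. A node claimed by $u$ belongs to $B$ iff it belongs to $S_u$. An unclaimed node belongs to $B$ iff it belongs to $X$. Query a configuration $Y$ supplied by Lemma 4.3(iii) for this $B$.

The number of these queries is at most
$$J\cdot d\,8^d|\Gamma|\sum_XO\!\left(\frac{|H_X|}{|\Gamma|}+L\right)=O\!\left(Ld\,8^d\,(nL+\ell L^4|\Gamma|)\right)=O(nL^5d\,16^d).$$
Over all steps and all values of $\ell$, the total is $n\cdot2^{O(\sqrt{\log n})}$.

*Correctness.* Let $v\in W$, and let $f'$ be a rival of $f_v$. Call the nodes of $S_v\triangle S'$ **errors**. By Observation 3.1(c), it suffices to show that there are none.

Suppose otherwise. Take the largest $j$ for which $Z_j$ contains an error. Among the errors in $Z_j$, choose $y$ to minimize $\|\alpha(v)-\beta(y)\|$. By Lemma 4.3(ii), there is a base $X$ with $v\in H_X$ and $y\in S_v\triangle X$. Let $Y$ be the Step 3 query for this base, the group containing $v$, the index $j$, and the type of $(\alpha(v),\beta(y))$.

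We first show that every error $z\in X\triangle Y$ is claimed by $v$. Since $X$ and $Y$ agree outside $U_j$, the choice of $j$ gives $z\in Z_j$. By (6), $z\notin E_X$. Unclaimed nodes of $Z_j\setminus E_X$ keep their states, so some $u$ claims $z$. By (4),
$$\|\alpha(v)-\beta(z)\|^2=\|\alpha(v)-\beta(y)\|^2-\|\alpha(v)-\alpha(u)\|^2.$$
The choice of $y$ forces $\alpha(u)=\alpha(v)$, and hence $u=v$.

Let $\delta$ be the number of errors in $X\triangle Y$. We have just shown that $\delta\le\ell$. The error $y$ lies outside $E_X$ and is claimed by $v$. Since $y\in S_v\triangle X$, its state changes, so $\delta\ge1$.

On the nodes claimed by $v$, the configuration $Y$ agrees with $S_v$. So each error in $X\triangle Y$ is either a node of $S_v\setminus S'$ that is switched on, or a node of $S'\setminus S_v$ that is switched off. Either change lowers $w'-w_v$ by one. Changes at other nodes do not affect $w'-w_v$. Since $w_v(Y)=w_v(X)$, we obtain
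$$w'(Y)=w'(X)-\delta,\qquad 1\le\delta\le\ell.$$
By (5), $f'(Y)\ne f'(X)$. But $f_v(Y)=f_v(X)$, and both $X$ and $Y$ are queries. This is a contradiction. ■

**Repairing a candidate.** If the candidate is wrong at $k$ nodes, its certificate identifies them. Our certificates contain a chain, which supplies an anchor for each non-constant hidden function. The anchor search of Rosenkrantz et al. (2022, Section 4.1) then recovers each wrong function with at most $n$ more queries. Thus two batches, with $n^{1+o(1)}+kn$ queries in total, learn the hidden system up to equivalence.

## 5. A Randomized Algorithm

If an error probability is allowed, the queries need not depend on the candidate. Choose a uniformly random permutation $\pi$ of $V$, and query $\pi(X)$ and its complement for every $X\in\mathbf D$.

**Theorem 5.1.** *This batch has $O(n\log n)$ queries. Any two fixed inequivalent symmetric-SyDSs give different responses to it with probability at least $1/2$.*

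**Proof:** Take a node at which the systems have different functions $f$ and $f'$. If either is constant, or if $S=S'$, every chain separates them. Otherwise we may assume that there is a node $y\in S\setminus S'$.

Every ordering $\omega$ of $V-y$ has a prefix $P$ with $w(P)=t_1-1$. Then $f(P)\ne f(P+y)$, whereas $f'(P)=f'(P+y)$. So the functions disagree on the chain of $(y,\omega)$ or on the chain of $(\omega,y)$. For uniformly random $\omega$, at least one of these two events has probability at least $1/2$.

For each $x\in V$, fix an ordering that starts with $x$ and whose chain lies in $\mathbf D$. Apply $\pi$ to the ordering for $x=\pi^{-1}(y)$. The result is uniform among orderings that start with $y$, and its reverse is uniform among orderings that end with $y$. The batch contains both chains, so it separates $f$ from $f'$ with probability at least $1/2$. ■

Using $k$ independent permutations reduces the error probability to $2^{-k}$. A correct candidate is never rejected.

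The theorem also limits a method of proving lower bounds. Under any distribution on pairs of inequivalent symmetric-SyDSs, some single query separates an $\Omega(1/(n\log n))$ fraction of the pairs. The batch lower bound of Rosenkrantz et al. (2022) can be read as a weighted count of the pairs that one query separates. No other choice of pairs or weights improves that argument by more than a constant factor.

## 6. Lower Bounds for Verification

For an edge $e$ of a SyDS $\mathcal S$ with threshold functions, let $\mathcal S-e$ be the system obtained by deleting $e$ and keeping all thresholds. A query **exposes** $e$ if the two systems answer it differently.

Suppose $M$ edges can each be exposed, and no query exposes more than $b$ of them. Consider an adaptive randomized verifier for the candidate $\mathcal S$ with error probability at most $1/3$. With the same random bits, its executions on $\mathcal S$ and $\mathcal S-e$ coincide until $e$ is exposed. Its acceptance probabilities on the two systems differ by at least $1/3$, so its execution on $\mathcal S$ exposes $e$ with probability at least $1/3$. Summing over the $M$ edges gives
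$$\mathbb E[\text{number of queries on }\mathcal S]\ \ge\ \frac{M}{3b}. \tag{7}$$

**Theorem 6.1.** *For sufficiently large $n$, there is an undirected threshold-SyDS for which every adaptive randomized verifier with error probability at most $1/3$ uses at least $(1/6-o(1))\,n\ln n$ queries in expectation. This holds even if the hidden system is promised to be undirected and to have only non-constant threshold functions.*

**Proof:** Let $b$ be the least integer with $\sum_{t=1}^b\lfloor b/t\rfloor\ge n$. The sum is $b\ln b+O(b)$, so $b=(1+o(1))n/\ln n$. On the complete graph, assign thresholds $\tau(v)\in\{1,\dots,b\}$ so that at most $b/t$ nodes have threshold $t$. Since $b\le n-1$, all functions are non-constant, both before and after the deletion of an edge.

Deleting $\{u,v\}$ changes the response to $X$ at $u$ exactly when $|X|=\tau(u)$ and $v\in X$. Every edge can therefore be exposed. The empty query exposes no edge, and a query of size $t\ge1$ exposes at most $(b/t)\cdot t=b$ edges. Apply (7) with $M=\binom n2$. ■

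The next example shows that Theorem 4.2 does not extend to thresholds with unequal weights.

**Theorem 6.2.** *Among undirected SyDSs whose local functions are linear threshold functions with positive integer weights below $n^2$, some candidate requires $\Omega(n^2)$ queries to verify, even adaptively and with error probability $1/3$.*

**Proof:** Fix a set $A$ of $\lceil\log n\rceil$ nodes, and let $\operatorname{val}(X)$ be the number that their states represent in binary. Give the nodes of $V$ distinct codes $c(u)\in\{0,\dots,n-1\}$. On the complete graph, define
$$f_u(X)=1\iff n\cdot\operatorname{val}(X)+|X\setminus A|\ \ge\ n\cdot c(u)+1.$$
For distinct $u,v\notin A$, deleting $\{u,v\}$ removes the term of $v$ from this sum. This changes $f_u(X)$ exactly when $\operatorname{val}(X)=c(u)$ and $X\setminus A=\{v\}$. Thus each query exposes at most one edge within $V\setminus A$. Apply (7) with $M=\binom{n-|A|}2$ and $b=1$. ■

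## 7. Summary and Future Work

We determined the worst-case query complexity of verifying a SyDS in three settings. It is $\Theta(n\log n)$ for threshold functions, $\Theta(n\log n)$ for symmetric functions with bounded error, and $n^{1+o(1)}$ for symmetric functions with a deterministic verifier.

Two questions remain about Theorem 4.2. The first is whether the factor $2^{O(\sqrt{\log n})}$ can be replaced by a power of $\log n$. All other losses in the proof are polylogarithmic, and this one comes from the number of sphere types. The second is whether almost linear certificates can be found in polynomial time. Our proof shows that the configurations in Lemma 4.3(iii) exist, but finding them requires solving systems of linear equations in 0/1 variables.

## Technical Supplement

## A. Additional Material for Section 4

### A.1. Large Families Almost Shatter a Random Set

A family $\mathcal F$ of subsets of a finite set $U$ **shatters** $Z\subseteq U$ if every subset of $Z$ equals $Y\cap Z$ for some $Y\in\mathcal F$. For nonempty $\mathcal F$, let $\varphi_{\mathcal F}(Z)$ be the least number of elements whose removal from $Z$ leaves a shattered set. Let $\mu_p$ be the distribution on subsets that includes each element independently with probability $p$.

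**Lemma A.1.** *Let $1/16\le p\le15/16$, let $\mathcal F$ be nonempty, and draw $Z$ from $\mu_{1/32}$. Then*
$$\mathbb E\,2^{\varphi_{\mathcal F}(Z)}\ \le\ 1/\mu_p(\mathcal F).$$

**Proof:** We use induction on $|U|$. Both sides equal 1 when $U=\emptyset$. Otherwise fix $y\in U$. Let $\mathcal A$ consist of the sets $Y\subseteq U-y$ for which at least one of $Y,Y+y$ belongs to $\mathcal F$. Let $\mathcal B$ consist of those for which both do. With measures taken on $U-y$, write $\mu_p(\mathcal B)=\gamma\,\mu_p(\mathcal A)$, where $0\le\gamma\le1$. Since $\max\{p,1-p\}\le15/16$,
$$\mu_p(\mathcal F)\le\mu_p(\mathcal A)\left(1-\frac{1-\gamma}{16}\right).$$

Every set shattered by $\mathcal A$ is shattered by $\mathcal F$. If $\mathcal B$ shatters a set, then $\mathcal F$ shatters that set together with $y$. Hence $\varphi_{\mathcal F}(Z)\le\varphi_{\mathcal A}(Z)$ when $y\notin Z$. When $y\in Z$, the value $\varphi_{\mathcal F}(Z)$ is at most $1+\varphi_{\mathcal A}(Z-y)$, and it is also at most $\varphi_{\mathcal B}(Z-y)$ if $\mathcal B\ne\emptyset$.

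Apply the induction hypothesis, reading $1/\gamma$ as $\infty$ if $\gamma=0$. Since $\min\{2,1/\gamma\}\le1+2(1-\gamma)$, we get
$$\mathbb E\,2^{\varphi_{\mathcal F}(Z)}\le\frac{\frac{31}{32}+\frac1{32}\min\{2,1/\gamma\}}{\mu_p(\mathcal A)}\le\frac{1+(1-\gamma)/16}{\mu_p(\mathcal A)}\le\frac1{\mu_p(\mathcal F)}.\qquad\blacksquare$$

### A.2. Proof of Lemma 4.3

We choose the objects at random and show that all four properties hold with probability $1-o(1)$.

**The bases.** Draw $100L$ independent maps $\theta:V\to[0,1]$, each with independent uniform values. For each $\theta$, the sets $X_\theta(p)=\{y:\theta(y)\le p\}$ lie on one chain. For each $\theta$, draw $10^4\ell L^2$ values of $p$ independently and uniformly from $[1/16,3/4]$. The resulting sets $X_\theta(p)$ are the bases, with repetitions treated as separate entries.

For each $v\in W$ and each $\theta$, put $v$ into $H_X$ for the first base $X$ of $\theta$ that satisfies $w_v(X)\in G_v$, if there is one. Property (i) follows.

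For (ii), fix $v\in W$ and $y\in V$, and put $s=|S_v|\ge200\log n$. Call $\theta$ **good** if the following three events hold.

1. We have $\theta(y)>3/4$ if $y\in S_v$, and $\theta(y)\le1/16$ if $y\notin S_v$. This has probability at least $1/16$. It implies $y\in S_v\triangle X$ for every base $X$ of $\theta$.

2. We have $w_v(X_\theta(1/16))\le s/8$ and $w_v(X_\theta(3/4))>(s+1)/2$. By Hoeffding's inequality, this fails with probability $e^{-\Omega(s)}=o(1)$.

3. For at least half of the flips $t\in G_v$, the interval $\{p:w_v(X_\theta(p))=t\}$ has length at least $1/(100s)$. Each such interval is a spacing of $s$ uniform points, so it is shorter than $x$ with probability $1-(1-x)^s\le sx$. By Markov's inequality, this event fails with probability at most $1/50$.

Thus $\theta$ is good with probability at least $1/16-1/50-o(1)\ge1/32$. The probability that none of the maps is good is at most $e^{-3L}$.

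For a good map, the values of $p$ with $w_v(X_\theta(p))\in G_v$ lie in $[1/16,3/4]$. By (3), they have total length at least $|G_v|/(200s)\ge1/(3200\,\ell L)$. The sampled values miss this set with probability at most $e^{-3L}$. A union bound over the at most $n^2$ pairs $(v,y)$ proves (ii).

**The nested sets.** Independently of the choices above, start with $U_0=V$. Form $Z_j$ by taking each node of $U_j$ independently with probability $1/32$, and set $U_{j+1}=U_j\setminus Z_j$. With $J=100L$, the set $U_J$ is empty except with probability at most $ne^{-3L}$.

Fix an entry $X=X_\theta(p)$ of the list of bases and an index $j<J$. For $H\subseteq W$, define
$$\mathcal F_H=\{Y\subseteq U_j:\ w_v(Y)=w_v(X\cap U_j)\text{ for all }v\in H\}.$$
Given $p$ and $U_j$, the set $X\cap U_j$ has distribution $\mu_p$ on $U_j$. For a fixed $H$, the scores of the nodes in $H$ divide the subsets of $U_j$ into at most $(n+1)^{|H|}$ classes, and $\mathcal F_H$ is the class of $X\cap U_j$. Hence
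$$\Pr\left[\mu_p(\mathcal F_H)<(n+1)^{-2|H|}n^{-3}\right]\le(n+1)^{-|H|}n^{-3}.$$
Summed over all $H$, these probabilities total at most $(1+\frac1{n+1})^nn^{-3}\le e\,n^{-3}$. Outside this event, the family $\mathcal F=\mathcal F_{H_X}$ has measure at least $(n+1)^{-2|H_X|}n^{-3}$, even though $H_X$ depends on $X$.

Now condition on all the maps $\theta$, all the sampled values $p$, and $U_j$. This fixes $\mathcal F$, while $Z_j$ still has distribution $\mu_{1/32}$ on $U_j$. By Lemma A.1 and Markov's inequality, $2^{\varphi_{\mathcal F}(Z_j)}\le n^3/\mu_p(\mathcal F)$ except with probability at most $n^{-3}$. Combining the two estimates gives
$$\varphi_{\mathcal F}(Z_j)\le(2|H_X|+6)L$$
except with probability $O(n^{-3})$. There are $O(nL^4)$ pairs $(X,j)$, so this holds for all of them with probability $1-o(1)$.

For each $j$, choose a smallest set whose removal from $Z_j$ leaves a set shattered by the corresponding $\mathcal F$. Let $E_X$ be the union of these sets. It has size $O((|H_X|+1)L^2)$. Given $B\subseteq Z_j\setminus E_X$, take a member of $\mathcal F$ whose intersection with $Z_j\setminus E_X$ is $B$, and add $X\setminus U_j$ to it. The resulting configuration satisfies (iii).

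**The labels.** Choose the values $\alpha(v)$ independently and uniformly from $\Gamma$. We use the Chernoff bound in the following form: a binomial variable of mean $\lambda$ is at least $x$ with probability at most $2^{-x}$ whenever $x\ge6\lambda$. A given label therefore occurs at least $6|H_X|/|\Gamma|+5L$ times in a given $H_X$ with probability at most $n^{-5}$. There are $O(nL^3)$ bases and at most $n^2$ labels, so with probability $1-o(1)$ this never happens. Placing the $k$th occurrence of each label in the $k$th group proves (iv). ■
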